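# Zero-shot Transfer in CLIP without Completeness: Tight Bounds in Temperature, Dimension and Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for zero-shot transfer in CLIP assume that the model fits the data: either some score separates the latent classes with a margin, or the contrastive loss is close to its unconstrained minimum. We remove this assumption. Take any image–text distribution with mutual information at most $I$, and any second-order stationary point of the CLIP loss over unit embeddings, with temperature $\tau$, dimension at least $d$ and batch size $B$. We prove that a softmax vote over prompts has excess error
$$O\Big(\tau I+\frac1{\tau d}+\frac I{\log B}\Big)$$
over the Bayes classifier. This holds simultaneously for every task whose label is determined by the caption, with any number of classes. All three terms are tight, even if the vote is replaced by an arbitrary classifier of the image embedding. Dimension linear in $I$ thus suffices, whereas linear readouts can require dimension exponential in $I$. We also prove a finite-sample version in which zero-shot prediction competes with every supervised classifier of a given size.

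## 1 Introduction

CLIP (Radford et al., 2021) trains an image encoder and a text encoder to pick out the matching pairs in a batch. The trained model can then classify images for tasks that are described only in words. Chen, Deng, Li and Gu (2024) gave one of the first proofs of this ability. They assume that the image and the text are independent given a latent class. They also assume *completeness*: some score function separates the classes with a margin. Later analyses instead require the loss to be close to its minimum over all score functions. A cosine similarity in a few hundred dimensions need not fit the data in either sense. This leaves a basic question: *Does CLIP transfer when it cannot fit the data, and what determines how well?*

There are three obstacles. First, the excess loss can stay bounded away from zero in every dimension, so calibration inequalities do not help. Second, the loss is not convex in the embeddings. Third, one embedding must serve exponentially many unknown tasks, which may have far more classes than it has dimensions.

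One observation handles all three. Suppose the model misjudges how often some image classifier agrees with some caption labeler. Then adding small random class-dependent vectors to the embeddings lowers the CLIP loss. A trained model therefore predicts all agreement rates approximately, and this is enough for it to select a nearly optimal classifier. Our contributions are as follows.

- We prove a zero-shot guarantee for every distribution, every second-order stationary point and every task (Theorems 4.2 and 5.2). It needs no latent classes, margin, bounded density ratio or small excess loss.
- We prove matching lower bounds (Theorem 5.5), so the worst-case excess error is $\Theta(\min\{1,\tau I+1/(\tau d)+I/\log B\})$. An optimal temperature is $(Id)^{-1/2}$.
- We show that the usual linear prompt rule admits no such guarantee (Proposition 5.8).
- We extend the upper bound to size-regularized training on finite data (Theorem 6.2). We also show that an unnormalized contrastive loss removes the batch term (Theorem 6.3).

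**Notation.** Logarithms are natural and $[N]=\{1,\dots,N\}$. The symbols $C$ and $c_0$ denote positive absolute constants that may change between lines. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $\mathbb E_\otimes$ for expectation over an independent image and caption.

## 2 Related Work

**Theory of CLIP.** Chen et al. (2024) bound the error of the one-prompt rule under completeness. Oko et al. (2025) bound the error of a softmax vote by the excess contrastive loss, assuming a bounded density ratio. Li et al. (2026a) prove calibration bounds for retrieval, and Whiteley (2026) relates the loss to softmax similarity search. Making the excess loss small requires approximating the pointwise mutual information. This is possible for a fixed distribution as the model grows (Stuart and Wolf, 2026), with rates that depend on spectral decay or smoothness (Li et al., 2026b). Mehta and Harchaoui (2025) analyze kernel estimators and isolate the dependence between image and label that remains given the caption. An analogous term appears in Theorem 5.2. Our bounds do not pass through the excess loss.

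**Regularity and multicalibration.** Theorem 4.2 is a weak regularity statement in the sense of Frieze and Kannan (1999). Błasiok et al. (2024) showed that minimizing the square loss over large networks yields multicalibration, because a failed test can be appended to the network. Section 6.1 follows that idea. The step from correct agreement rates to good decisions is the indistinguishability argument of Gopalan et al. (2023).

**Local minima and feature suppression.** Averaging a second-order condition over random directions on a product of spheres is a technique of Montanari (2016) and Mei et al. (2017), who used it for semidefinite programs. T. Chen et al. (2021) observed that easy shared features suppress other features in contrastive learning. Our lower bounds quantify this effect.

## 3 Problem Setting and Preliminaries

### 3.1 Data Distribution

Let $P$ be any distribution of an image–caption pair $(x,y)$ on finite sets $\mathcal X\times\mathcal Y$. None of our population bounds depends on the sizes of these sets. Throughout, $I\ge1$ is an upper bound on the mutual information $I(x;y)$.

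A *task* is a label $z\in[K]$ jointly distributed with $(x,y)$. A classifier $c:\mathcal X\to[K]$ has error $\mathrm{err}(c)=\mathbb P(c(x)\ne z)$. Its *excess error* is $\mathrm{err}(c)-\min_{c'}\mathrm{err}(c')$.

### 3.2 Learning via Contrastive Loss

Fix $\tau\in(0,1]$, $d\ge2$ and $B\ge2$. The encoders $g$ and $h$ map images and captions to unit vectors in $\mathbb R^d$. The score is $f(x,y)=\langle g(x),h(y)\rangle$. For lists of images $(x_i)$ and captions $(y_j)$, the row and column softmax weights are
$$p_{ij}=\frac{e^{f(x_i,y_j)/\tau}}{\sum_{j'}e^{f(x_i,y_{j'})/\tau}},\qquad q_{ij}=\frac{e^{f(x_i,y_j)/\tau}}{\sum_{i'}e^{f(x_{i'},y_j)/\tau}}.$$
For a batch $S$ of $B$ independent pairs from $P$, the CLIP loss is
$$L_S(f)=-\frac1{2B}\sum_{i=1}^B(\log p_{ii}+\log q_{ii}),\qquad L(f)=\mathbb E\,L_S(f).$$

The pair $(g,h)$ ranges over a product of spheres. It is a *second-order stationary point* if the Riemannian gradient of $L$ vanishes and the Riemannian Hessian is positive semidefinite. Every local minimizer is such a point. It is an *$\epsilon$-minimizer* if its loss is within $\epsilon\le1$ of the minimum over encoders with the same $d$ and $\tau$.

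## 4 Transferable Representation Learning

The encoders define their own way of pairing images with captions. Draw $B-1$ images and $B-1$ captions, all independently, from the marginals of $P$. Select $(i,j)$ with probability $(p_{ij}+q_{ij})/(2(B-1))$, and let $Q$ be the law of $(x_i,y_j)$. Given the encoders, sampling from $Q$ requires no paired data. We compare $Q$ with $P$ using the following perturbations.

**Definition 4.1 (Edit).** Let $c:\mathcal X\to[K]$, $\ell:\mathcal Y\to[K]$ and $0<\theta\le\sqrt\tau/4$. A *$(c,\ell)$-edit with step $\theta$* replaces the encoders by
$$g'(x)=\frac{g(x)+\theta\sigma\xi_{c(x)}}{\|g(x)+\theta\sigma\xi_{c(x)}\|},\qquad h'(y)=\frac{h(y)+\theta\xi_{\ell(y)}}{\|h(y)+\theta\xi_{\ell(y)}\|},$$
where $\sigma\in\{\pm1\}$ and $\xi_1,\dots,\xi_K\in\{\pm d^{-1/2}\}^d$. Let $G_\theta$ be the largest decrease in $L$ achieved by such an edit, or $0$ if none decreases it. The *instability* is
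$$\iota(c,\ell)=\inf_\theta\big(\theta^2/\tau+\tau G_\theta/\theta^2\big).$$

At a second-order stationary point, $G_\theta=o(\theta^2)$ as $\theta\to0$, so $\iota=0$. At an $\epsilon$-minimizer, taking $\theta^2=\tau\sqrt\epsilon/16$ gives $\iota\le17\sqrt\epsilon$.

Let $\Gamma=\tau^2\,\partial L/\partial\tau$. Let $\bar p=\frac12\mathbb E(p_{11}+q_{11})$ be the mean softmax weight of a true pair in a training batch.

**Theorem 4.2.** For every distribution, all encoders, and all $K$, $c$ and $\ell$,
$$\big|P(c(x)=\ell(y))-Q(c(x)=\ell(y))\big|\le\Gamma+\bar p+C\Big(\frac1{\tau d}+\iota(c,\ell)\Big).$$
Moreover, $\Gamma\le\tau I(x;y)$ and $\bar p\le(I(x;y)+\log2)/\log B$.

**Remark 4.3 (Trainable temperature).** Both $\Gamma$ and $\bar p$ can be estimated on held-out batches. If the temperature is trained to a stationary value, then $\Gamma=0$.

**Remark 4.4 (The model need not fit).** For every $\tau$ there is a distribution with $I(x;y)=\log2$ on which all encoders, in every dimension, have loss at least $1/4$ above the unconstrained infimum (Appendix A). So bounds in terms of excess loss cannot give a distribution-free guarantee that tends to zero.

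## 5 Zero-shot Transfer

A task is presented through prompts. A prompt is a caption $y_j$ with its class $z_j$, drawn from the law of $(y,z)$. No labeled image is used.

**Definition 5.1 (Vote classifier).** Given a test image $x$, set $x_1=x$. Independently draw $B-2$ further unlabeled images and $B-1$ prompts. Define
$$V_k(x)=\mathbb E\Big[\sum_{j=1}^{B-1}\frac{p_{1j}+q_{1j}}2\,\mathbf 1\{z_j=k\}\Big],\qquad\hat c(x)=\arg\max_kV_k(x),$$
with ties broken toward the smallest index.

The classifier depends on $x$ only through $g(x)$. The row part is prompt ensembling in probability space, as in Oko et al. (2025). The column part is the inverted softmax of Smith et al. (2017), and it appears because the CLIP loss is symmetric.

**Theorem 5.2.** At every second-order stationary point, for every task $z$, the excess error of $\hat c$ is at most
$$2\tau I+\frac C{\tau d}+\frac{4I}{\log B}+\sqrt{2I(x;z\mid y)}.$$
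At an $\epsilon$-minimizer, the same bound holds with an additional term $C\sqrt\epsilon$.

The last term vanishes whenever the caption determines the label. In that case the bound is the same for all tasks and all $K$.

**Corollary 5.3.** From almost every initialization, Riemannian gradient flow on the embeddings converges to encoders that satisfy Theorem 5.2.

**Corollary 5.4 (Latent classes).** Suppose $x\perp y\mid z$ with $z\in[K]$, as in Chen et al. (2024). At every second-order stationary point, the excess error of $\hat c$ for $z$, or for any function of $z$, is at most
$$2\tau\log K+\frac C{\tau d}+\frac{2K}B+\sqrt{2H(z\mid y)}.$$

This corollary needs no completeness assumption and no lower bound on the class probabilities.

### 5.1 All Three Terms Are Necessary

Say that encoders *lose $\alpha$* if there is a binary task $z=\ell(y)$ on which every function of $g(x)$ has excess error at least $\alpha$. This includes classifiers trained on the embedding with unlimited labels.

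**Theorem 5.5.** Fix $\tau,d,B$ and $I$. Each statement below holds for some distribution with $I(x;y)\le I$.

1. If $d\ge\max\{40/(\tau^2I),10/\tau\}$, every global minimizer loses $c_0\min\{1,\tau I\}$.
2. For every $d$, some local minimizer loses $c_0\min\{1,1/(\tau d)\}$.
3. If $d\ge(8B)^9/\tau^2$, every global minimizer loses $c_0\min\{1,I/\log B\}$.

Let $\mathcal E(\tau,d,B,I)$ be the supremum of the excess error of $\hat c$. The supremum runs over distributions with $I(x;y)\le I$, second-order stationary points in dimension at least $d$, and tasks $z=\ell(y)$. Theorems 5.2 and 5.5 determine it.

**Corollary 5.6.** For all $\tau\in(0,1]$, $d,B\ge2$ and $I\ge1$,
$$\mathcal E(\tau,d,B,I)=\Theta\Big(\min\Big\{1,\ \tau I+\frac1{\tau d}+\frac I{\log B}\Big\}\Big).$$

The choice $\tau=(Id)^{-1/2}$ gives error $O(\sqrt{I/d}+I/\log B)$. To guarantee a small excess error $\alpha$, it is necessary and sufficient, up to constants, that $d\ge I/\alpha^2$ and $\log B\ge I/\alpha$.

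**Remark 5.7 (Exact dimension).** The first two terms are tight in dimension exactly $d$. Indeed, if the condition in part 1 fails, then $1/(\tau d)\ge\min\{\tau I/40,1/10\}$ and part 2 applies. If $(1/B)$-minimizers are also admitted, all three terms are tight in dimension exactly $d$ (Appendix C.3).

### 5.2 Linear Readouts Fail

The usual zero-shot rule compares $g(x)$ with one prompt embedding, or one averaged embedding, per class. For a binary task this is a linear threshold function of $g(x)$.

**Proposition 5.8.** Let $x=y$ be uniform on $[N]$, so that $I(x;y)=\log N$. For every $g:[N]\to\mathbb R^d$ there is a binary task with Bayes error $0$ on which every affine threshold function of $g(x)$ has error at least
$$\frac12-\sqrt{\frac{(d+1)\log(N+1)}{2N}}.$$

Whatever the training loss, linear readouts thus need $d=\Omega(e^I/I)$ to handle all tasks. On the same distribution the vote needs only $d=O(I)$, by Corollary 5.4.

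## 6 Transfer via Regularization and a Modified Loss

### 6.1 Finite Data

We now restrict the encoders and train on $n$ independent batches, with average loss $\hat L$. Let $\mathcal F$ be a countable family of encoder pairs whose sizes satisfy $\sum_{F\in\mathcal F}e^{-|F|}\le1$. Let $\mathcal T$ be a set of caption labelers and $\mathcal C$ a set of image classifiers.

A *reference set* $r$ consists of $T$ independent draws of the auxiliary images and captions in Definition 5.1. Write $\hat c_{\ell,r}$ for the vote classifier of the task $z=\ell(y)$, with the expectation replaced by the average over $r$.

**Assumption 6.1 (Edits are cheap).** For some $t\ge1$:

- There are at most $e^t$ labelers in $\mathcal T$, at most $e^t$ classifiers in $\mathcal C$, and at most $e^t$ possible reference sets.
- $\mathcal F$ contains a constant pair of size at most $t$.
- Let $F\in\mathcal F$ and $\ell\in\mathcal T$, and let $c$ belong to $\mathcal C$ or be one of the classifiers $\hat c_{\ell,r}$ of $F$. Every $(c,\ell)$-edit of $F$ with step $2^{-j}\ge\tau/(16n)$ lies in $\mathcal F$ and has size at most $|F|+t$.

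This assumption concerns the model family and not the data. It holds when size is prefix-free description length in a language with subroutines, real arithmetic, square roots, exponentials and comparisons. Then $t$ is of the order of the description lengths of $c$, $\ell$ and $\tau$, plus $Kd+TB\log(|\mathcal X||\mathcal Y|)+\log(n/\tau)$.

**Theorem 6.2.** Suppose Assumption 6.1 holds and $n\ge t\log B$. Let $\hat F$ minimize $\hat L(F)+\lambda|F|$, where $\lambda=\sqrt{\log B/(tn)}$. With probability at least $1-\delta$, for all $\ell\in\mathcal T$,
$$\mathbb E_r\,\mathrm{err}(\hat c_{\ell,r})\le\min_{c\in\mathcal C}\mathrm{err}(c)+C\bigg(\tau I+\frac1{\tau d}+\frac I{\log B}+\Big(\frac{t\log B}n\Big)^{1/4}+\sqrt{\frac{\log(1/\delta)}n}+\frac1{\sqrt T}\bigg).$$

Training uses neither $\mathcal T$ nor $\mathcal C$. One model thus competes with the best supervised classifier in $\mathcal C$ on every task in $\mathcal T$, with no approximation error term for $\mathcal F$.

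### 6.2 Removing the Batch Term

The term $I/\log B$ arises because a pair that dominates its batch contributes almost no gradient. Consider instead the objective of Nguyen et al. (2010),
$$L^{\exp}(f)=-\mathbb E_P[f/\tau]+\mathbb E_\otimes\big[e^{f/\tau}\big].$$
Any batch of size $B\ge2$ gives an unbiased estimate of it, although the variance can be large.

**Theorem 6.3.** At every second-order stationary point of $L^{\exp}$, for every task, the classifier
$$x\mapsto\arg\max_k\mathbb E_{(y',z')}\big[e^{f(x,y')/\tau}\mathbf 1\{z'=k\}\big]$$
has excess error at most $C(\tau I+1/(\tau d))+\sqrt{2I(x;z\mid y)}$.

## 7 Conclusion

CLIP does not have to fit the data in order to transfer. Second-order stationarity makes the softmax vote nearly optimal on all caption-determined tasks. The worst-case error is fixed, up to constants, by the temperature, dimension, batch size and mutual information.

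**Limitations and future work.** Stationarity is taken over embeddings rather than network weights, and Theorem 6.2 assumes exact minimization. Errors are additive and measured under the pretraining distribution, so the bounds say little about very rare classes. They are vacuous when the model identifies most true pairs in its batches, as large models often do. Theorem 5.5 shows that this regime requires assumptions on the data. Whether the batch term is tight for exact minimizers in small dimension remains open.

## Appendix A. Proof of Results in Section 4

For $u:\mathcal X\times\mathcal Y\to\mathbb R$, write $u_{ij}=u(x_i,y_j)$. With softmax weights computed from $f$, define
$$R_S(u)=\frac1B\sum_iu_{ii}-\frac1{2B}\sum_{i,j}(p_{ij}+q_{ij})u_{ij},\qquad R(u)=\mathbb E\,R_S(u).$$
This is a difference of two averages, so $|R_S(u)|\le2\|u\|_\infty$. The derivative of $L$ at $f$ in direction $u$ is $-R(u)/\tau$. In particular $\Gamma=R(f)$. Since $L$ is convex in the score,
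$$L(f')\ge L(f)-R(f'-f)/\tau.\tag{1}$$
Adding $\tau\psi$ to $f$ changes the loss of row $i$ by $-\psi_{ii}+\log\sum_jp_{ij}e^{\psi_{ij}}$, and similarly for columns. Using $\log s\le s-1$ gives
$$L_S(f+\tau\psi)-L_S(f)\le-R_S(\psi)+\frac1{2B}\sum_{i,j}(p_{ij}+q_{ij})\big(e^{\psi_{ij}}-1-\psi_{ij}\big).\tag{2}$$

**Lemma A.1.** Let $L$, $R$ and $\iota$ be defined from an arbitrary distribution over batches. For $u(x,y)=\mathbf 1\{c(x)=\ell(y)\}$,
$$|R(u)|\le R(f)+C\Big(\frac1{\tau d}+\iota(c,\ell)\Big).$$

*Proof.* Since $|R(u)|\le1$ and $|R(f)|\le2$, we may assume $\tau d\ge1$. Fix $\theta$ and $\sigma$, and draw $\xi_1,\dots,\xi_K$ independently and uniformly. Put
$$\eta=\frac{\theta^2}{1+\theta^2},\qquad s=\frac\theta{1+\theta^2},\qquad\kappa=\frac\eta\tau.$$
Then $s^2\le\eta$, $s\le1/4$ and $\kappa\le1/16$.

Fix $(x,y)$. Write $g=g(x)$, $h=h(y)$, $a=\sigma\xi_{c(x)}$ and $b=\xi_{\ell(y)}$. Let $A=(1-\eta)f+\eta\langle a,b\rangle$, which lies in $[-1,1]$. The edited score is exactly
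$$f'=\frac{A+s(\langle a,h\rangle+\langle g,b\rangle)}{\sqrt{(1+2s\langle g,a\rangle)(1+2s\langle h,b\rangle)}}.$$
Let $Z=|\langle a,h\rangle|+|\langle g,b\rangle|+|\langle g,a\rangle|+|\langle h,b\rangle|$. Both factors under the root lie in $[1/2,3/2]$, so Taylor's theorem gives
$$f'=A+s\big(\langle a,h\rangle+\langle g,b\rangle-A\langle g,a\rangle-A\langle h,b\rangle\big)+O(s^2Z^2).$$

Negating all the $\xi_k$ fixes $A$ and negates the middle term, so that term has mean zero. Also $\mathbb E\langle a,b\rangle=\sigma u(x,y)$ and $\mathbb EZ^2\le16/d$. Hence $\psi=(f'-f)/\tau$ satisfies, uniformly in $(x,y)$,
$$\mathbb E\psi=\kappa(\sigma u-f)+O(\kappa/d),\qquad|\psi|\le2\kappa+C\sqrt{\frac\kappa{\tau d}}\cdot\sqrt d\,Z.$$
The variable $\sqrt d\,Z$ is a sum of the absolute values of four $1$-sub-Gaussian variables, and $\kappa/(\tau d)\le1$. Therefore
$$\mathbb E\big(e^\psi-1-\psi\big)\le\mathbb E\big[\psi^2e^{|\psi|}\big]\le C\Big(\kappa^2+\frac\kappa{\tau d}\Big).$$

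The weights in (2) do not depend on $\xi$. Averaging (2) over $\xi$ and $S$ yields
$$-G_\theta\le-\kappa\big(\sigma R(u)-R(f)\big)+C\Big(\kappa^2+\frac\kappa{\tau d}\Big).$$
Divide by $\kappa\in[\theta^2/(2\tau),\theta^2/\tau]$, maximize over $\sigma$, and take the infimum over $\theta$. ∎

**Lemma A.2.** For $u$ with values in $[0,1]$, we have $|\mathbb E_Pu-\mathbb E_Qu-R(u)|\le\bar p$.

*Proof.* In a training batch, define
$$D_1=u_{11}-\sum_{j\ge2}\frac{p_{1j}}{1-p_{11}}u_{1j},\qquad D_2=u_{11}-\sum_{i\ge2}\frac{q_{i1}}{1-q_{11}}u_{i1}.$$
The weights in $D_1$ are the softmax of $x_1$ over $B-1$ captions independent of it. The same holds for $D_2$ with the modalities exchanged. Thus $\mathbb E_Pu-\mathbb E_Qu=\frac12\mathbb E(D_1+D_2)$. By exchangeability, $R(u)=\frac12\mathbb E[(1-p_{11})D_1+(1-q_{11})D_2]$. Subtract, and use $|D_1|,|D_2|\le1$. ∎

**Lemma A.3.** For all encoders, $R(f)\le\tau I(x;y)$ and $\bar p\le(I(x;y)+\log2)/\log B$.

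*Proof.* Compare the law of $(x_1,y_1,\dots,y_B)$ in a batch with the law under which all these variables are independent. The KL divergence is $I(x;y)$. Under the second law, $p_{11}$ has mean $1/B$.

The Donsker–Varadhan inequality gives $\mathbb E\log(Bp_{11})\le I(x;y)$, and likewise for $q_{11}$. So $\log B-L(f)\le I(x;y)$, which is the bound of van den Oord et al. (2018). Taking $f'=0$ in (1) gives $R(f)\le\tau(\log B-L(f))$.

For the second claim, draw an index from the first row's softmax and consider the event that it equals $1$. Data processing, as in Fano's inequality, gives $I(x;y)\ge(\mathbb Ep_{11})\log B-\log2$. The same holds for $q_{11}$. ∎

*Proof of Theorem 4.2.* Combine the three lemmas with $\Gamma=R(f)$. ∎

*Proof of Remark 4.4.* Let $y$ be uniform on $\{\pm1\}^D$, and let $x=(i,s)$ with $i$ uniform on $[D]$ and $s=y_i$. The density of $P$ relative to the product of its marginals is $1+sy_i$, so $I(x;y)=\log2$. By Bessel's inequality,
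$$|\mathbb E_Pf-\mathbb E_\otimes f|\le\frac1D\sum_i\|\mathbb E[y_ih(y)]\|\le D^{-1/2}.$$
Applying (1) at the zero score gives $L(f)\ge\log B-1/(\tau\sqrt D)$. Unconstrained scores can exclude all incompatible pairs, so their loss can approach $\mathbb E\log(1+\mathrm{Bin}(B-1,\frac12))\le\log\frac{B+1}2$. The gap is at least $\log(4/3)-1/(\tau\sqrt D)$, which exceeds $1/4$ for large $D$. ∎

## Appendix B. Proof of the Upper Bounds in Section 5

*Proof of Theorem 5.2.* Let $\Delta$ bound the right side of Theorem 4.2 for all $(c,\ell)$. Draw a random labeler by sampling each $\ell(y)$ from the law of $z$ given $y$. Averaging Theorem 4.2 over $\ell$ shows that every fixed $c$ satisfies
$$\big|\mathbb P(c(x)=z')-\mathbb E\,V_{c(x)}(x)\big|\le\Delta,$$
where $z'$ is redrawn from the law of $z$ given $y$, independently of $x$.

The KL divergence from the law of $(x,y,z)$ to that of $(x,y,z')$ is $I(x;z\mid y)$. By Pinsker's inequality, the accuracy of every $c$ is within $\Delta+\sqrt{I(x;z\mid y)/2}$ of $\mathbb E\,V_{c(x)}(x)$. The classifier $\hat c$ maximizes this last quantity, so its excess error is at most
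$$2\Delta+\sqrt{2I(x;z\mid y)}.\tag{3}$$
Insert the bounds on $\Gamma$, $\bar p$ and $\iota$, and use $I+\log2\le2I$. ∎

*Proof of Corollary 5.3.* Gradient flow of an analytic function on a compact analytic manifold converges to a critical point (Łojasiewicz, 1984). Lee et al. (2019) prove the following for a $C^1$ self-map of a manifold with everywhere invertible differential. The points whose iterates converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set. Apply this to the time-one map of the flow. For almost every start, the Hessian at the limit has no negative eigenvalue. ∎

*Proof of Corollary 5.4.* Here $I(x;y)\le\log K$, and the conditional information in (3) is at most $H(z\mid y)$. Given $x_1$ and $z_1,\dots,z_B$, the captions with $z_j=z_1$ are exchangeable. Hence, with $\pi_k=\mathbb P(z=k)$,
$$\mathbb Ep_{11}\le\sum_k\pi_k\,\mathbb E\frac1{1+\mathrm{Bin}(B-1,\pi_k)}\le\frac KB.$$
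The same holds for $q_{11}$. Now apply (3). ∎

## Appendix C. Proof of the Lower Bounds in Section 5

### C.1 Parts 1 and 3 of Theorem 5.5

Let $J\ge2$ be a power of two, and let $H=\{\pm1\}^{\log_2J}$ under coordinatewise multiplication. The image $x=(x^0,x^1,\dots,x^N)$ is uniform on the group $\{\pm1\}\times H^N$. The caption is $y=xv$, for independent noise $v\sim\nu$. Then $I(x;y)=\mathrm{KL}(\nu\,\|\,\text{uniform})$.

The task is $z=y^0$. Predicting $x^0$ has accuracy $(1+\mathbb Ev^0)/2$. If $g$ ignores $x^0$, then $z$ is uniform and independent of $g(x)$, so the encoders lose $\mathbb Ev^0/2$.

Let $\mathcal A$ be the set of $N(J-1)$ characters that ignore coordinate $0$ and are nontrivial on exactly one copy of $H$. Consider the encoders $g_*=h_*=|\mathcal A|^{-1/2}(\chi)_{\chi\in\mathcal A}$. If $k(v)$ counts the indices $i\ge1$ for which $v^i$ is the identity, their score satisfies
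$$f_*(x,y)/\tau=\beta\,k(xy)+\text{const},\qquad\beta=\frac J{(J-1)\tau N}.$$

Let $\omega(v)=\mathbb E[1-p_{11}\mid x_1y_1=v]$ under this score. The products $x_1y_j$ for $j\ge2$ are uniform, and independent of each other and of $x_1y_1$. So $\omega$ is a function of $k(v)$ that does not depend on $\nu$. Define
$$\bar\omega=\mathbb E_\nu\omega,\qquad\mu=\nu\omega/\bar\omega,\qquad\zeta=\frac{e^\beta-1}{e^\beta+J-1}.$$

**Lemma C.1.** Suppose $\nu(v)$ depends only on $(v^0,k(v))$. Suppose also that $\mathbb E_\mu\chi=\rho$ for $\chi\in\mathcal A$, and that $|\mathbb E_\mu\chi|<\rho-2\zeta$ for every other nontrivial character. If $d\ge|\mathcal A|$, then the image encoder of every global minimizer ignores $x^0$.

*Proof.* Compute $R$ at $f_*$ and set $m_\chi=R(\chi(x)\chi(y))$. The trivial character has $m_\chi=0$. The products in the first row and in the first column have the same law, so
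$$m_\chi=\bar\omega\,\mathbb E_\mu\chi-\sum_{j\ge2}\mathbb E[p_{1j}\chi(x_1y_j)].$$
If $\chi$ involves coordinate $0$, the sum vanishes. Otherwise, suppose $\chi$ is nontrivial on coordinate $i\ge1$. Condition on all products in the first row, except for coordinate $i$ of $x_1y_j$. Then $p_{1j}$ takes a value $p^+$ when this coordinate is the identity and a value $p^-$ otherwise, with $p^-\le p^+\le e^\beta p^-$. Conditionally,
$$|\mathbb E[p_{1j}\chi]|=\frac{p^+-p^-}J\le\zeta\,\frac{p^++(J-1)p^-}J=\zeta\,\mathbb Ep_{1j}.$$
Summing over $j$ gives $|m_\chi/\bar\omega-\mathbb E_\mu\chi|\le\zeta$ for every nontrivial $\chi$.

Permutations of the copies of $H$, together with their automorphisms, preserve $\nu$ and $f_*$ and act transitively on $\mathcal A$. So $m_\chi$ has a common value $m$ on $\mathcal A$. By the hypothesis, $|m_\chi|<m$ for all $\chi\notin\mathcal A$.

The functional $R$ is invariant under simultaneous translation of $x$ and $y$. Thus, for any unit-norm encoders with Fourier coefficients $\hat g(\chi)$ and $\hat h(\chi)$, Parseval's identity gives
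$$R(f)=\sum_\chi m_\chi\langle\hat g(\chi),\hat h(\chi)\rangle\le\sum_\chi|m_\chi|\frac{\|\hat g(\chi)\|^2+\|\hat h(\chi)\|^2}2\le m=R(f_*).$$
The last inequality is strict unless $\hat g$ is supported on $\mathcal A$. By (1), any encoder $g$ that depends on $x^0$ has $L(f)>L(f_*)$. ∎

*Proof of part 1.* Take $J=2$, $N=\lceil\max\{40/(\tau^2I),10/\tau\}\rceil$ and $s=1/(\tau N)$. Then $\beta=2s$ and $\zeta=\tanh s\le s$. Put $\rho=5s\le1/2$.

Choose $\mu$ to be the product law with mean $\rho/2$ in coordinate $0$ and mean $\rho$ elsewhere, and set $\nu\propto\mu/\omega$. Every nontrivial $\chi\notin\mathcal A$ has $|\mathbb E_\mu\chi|\le\rho/2<\rho-2\zeta$, so Lemma C.1 applies. Under $\nu$, the bit $v^0$ is still independent of the rest and has mean $\rho/2$. Every global minimizer therefore loses $\rho/4\ge\min\{\tau I/64,1/16\}$.

It remains to bound the information. Flipping one coordinate changes $\omega$ by a factor of at most $e^{2s}$. So under $\nu$, the conditional mean of $v^i$ given the other coordinates has absolute value at most $\tanh(\operatorname{artanh}\rho+s)\le6s$. A sign with mean $a$ has divergence at most $a^2$ from uniform. The chain rule gives
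$$I(x;y)\le36s^2N+1/16\le0.9I+1/16\le I.\qquad∎$$

*Proof of part 3.* Let $\Lambda=\log(8B)\le4\log B$. If $\tau\Lambda>1$, part 1 already gives the claim. Otherwise let $N=\lfloor1/(\tau\Lambda)\rfloor$, and let $J$ be the power of two in $[Ne^{9\Lambda},2Ne^{9\Lambda})$. Then $\Lambda\le\beta\le3\Lambda$ and $|\mathcal A|\le(8B)^9/\tau^2$.

Write $\omega_0$ and $\omega_1$ for the values of $\omega$ at $k=0$ and $k=1$. At $k=0$ the true pair has the smallest possible score, so $\omega_0\ge1/2$. Next, $\omega_1=\mathbb E[W/(e^\beta+W)]$, where $W=\sum_{j\ge2}e^{\beta k(x_1y_j)}$. We have $W\ge1$ and $\mathbb EW\le B(1+e^\beta/J)^N\le2B$. Hence
$$e^{-3\Lambda}/2\le\omega_1\le1/4.$$

Put $w=\min\{1/2,I/(20\Lambda)\}$ and $r=w\omega_1/((1-w)\omega_0)\le1/2$. Define $\nu$ as the following mixture.

- With probability $w$, $(v^1,\dots,v^N)$ is uniform on $\{k=1\}$, and $v^0$ is an independent sign with mean $1/2$.
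- With probability $1-w$, $(v^1,\dots,v^N)$ is uniform on $\{k=0\}$, and $v^0$ is an independent sign with mean $-r/2$.

Then $\mu$ is the same mixture with $w$ replaced by $w'=r/(1+r)$, and $w'\ge w\omega_1\ge e^{-3\Lambda}/(40\Lambda)$. The choice of $r$ gives
$$\mathbb E_\mu v^0=0,\qquad\mathbb E_\nu v^0=\frac w2\Big(1-\frac{\omega_1}{\omega_0}\Big)\ge\frac w4.$$
So the bit is predictive, but its correlation cancels under the weights that the loss places on pairs.

Let $\gamma=1/(J-1)$. A nontrivial character of $H$ has mean $-\gamma$ on the non-identity elements. So a nontrivial character of $H^N$ has mean within $\gamma$ of $0$ on $\{k=0\}$. On $\{k=1\}$, its mean is within $\gamma$ of $1/N$ if it belongs to $\mathcal A$, and within $\gamma$ of $0$ otherwise. It follows that $\rho\ge w'/N-\gamma$, while every nontrivial $\chi\notin\mathcal A$ has $|\mathbb E_\mu\chi|\le w'/(2N)+\gamma$.

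Both $\gamma$ and $\zeta$ are at most $e^\beta/J\le e^{-6\Lambda}/N$. Since $e^{3\Lambda}>320\Lambda$ for $\Lambda\ge\log16$, we get $w'/(2N)>2\gamma+2\zeta$. Lemma C.1 applies, and every global minimizer loses $w/8$.

Finally, $-N\log(1-1/J)\le1/4$. The uniform laws on $\{k=0\}$ and $\{k=1\}$ therefore have divergences at most $1/4$ and $\log(J/N)+1/4$ from the uniform law on $H^N$. The bit adds at most $1/4$. By convexity, $I(x;y)\le1/2+10\Lambda w\le I$. ∎

### C.2 Part 2 of Theorem 5.5

Let images be $x=(i,s,a)\in[d]\times\{\pm1\}^2$, and let captions be $y=(w,b)\in\{\pm1\}^d\times\{\pm1\}$. With $\rho=\min\{1/2,1/(64\tau d)\}$, set
$$g(x)=se_i,\qquad h(y)=w/\sqrt d,\qquad P(x,y)\propto e^{f(x,y)/\tau}(1+\rho ab).$$
Both marginals are uniform, and $I(x;y)\le\log2+\rho^2\le1$. On the task $z=b$, these encoders lose $\rho/2$. We show that they are a local minimizer.

**Reduction.** Among scores that ignore $(a,b)$, the score $f$ minimizes $L$. Indeed, when the bits are hidden, its softmax is the posterior distribution of the position of the true partner. In particular, $R$ vanishes on all functions that ignore $(a,b)$.

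Every nearby encoder pair is obtained by normalizing $g+u_0+au$ and $h+v_0+bv$. Here $u_0,u\perp g$ depend only on $(i,s)$, and $v_0,v\perp h$ depend only on $w$. The loss is at least $L(f)$ when $u=v=0$. It is even in $(u,v)$, because $P$ is invariant under $(a,b)\mapsto(-a,-b)$. By continuity of the Hessian, it suffices to show that the Hessian in $(u,v)$ is positive definite at the origin.

**The Hessian.** Set $u_0=v_0=0$ and scale $(u,v)$ by $\theta$. To second order the score is
$$f+\theta\psi+\theta^2\Big(ab\langle u,v\rangle-\tfrac12f\,(\|u\|^2+\|v\|^2)\Big),\qquad\psi=a\langle u,h\rangle+b\langle g,v\rangle.$$
So the coefficient of $\theta^2$ in the loss is
$$\frac{\mathbb E\,\mathrm{Var}_{\rm row}(\psi)+\mathbb E\,\mathrm{Var}_{\rm col}(\psi)}{4\tau^2}-\frac{R(ab\langle u,v\rangle)}\tau,\tag{4}$$
where the variances are taken under the softmax weights of the first row and first column.

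Let $U=\mathbb E\|u\|^2+\mathbb E\|v\|^2$. In $R(ab\langle u,v\rangle)$, the off-diagonal terms vanish because $a_i$ and $b_j$ are independent uniform signs for $i\ne j$. The diagonal terms total at most $\rho U/2$.

The row variance is a positive semidefinite quadratic form in $(\psi_{1j})_j$ with diagonal entries $p_{1j}(1-p_{1j})$. Averaging over the signs $b_2,\dots,b_B$ gives
$$\mathbb E\,\mathrm{Var}_{\rm row}(\psi)\ge(B-1)\,\mathbb E\big[p_{12}(1-p_{12})\langle g(x_1),v(y_2)\rangle^2\big].$$
Say that $x$ and $y$ *match* if $s=w_i$. Given $(x_1,y_2)$, the caption $y_1$ matches $x_1$ with probability at least $1/2$. If both captions match $x_1$, then $1/B\le p_{12}\le1/2$. Hence
$$\mathbb E\,\mathrm{Var}_{\rm row}(\psi)\ge\tfrac18\,\mathbb E_\otimes\big[\mathbf 1\{\text{match}\}\langle g,v\rangle^2\big]=\frac{\mathbb E\|v\|^2}{16d}.$$
The same argument gives $\mathbb E\,\mathrm{Var}_{\rm col}(\psi)\ge\mathbb E\|u\|^2/(16d)$. Thus (4) is at least
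$$\frac U{64\tau^2d}-\frac{\rho U}{2\tau}\ge\frac U{128\tau^2d}.\qquad∎$$

### C.3 Remark 5.7 and Proposition 5.8

*Proof of Remark 5.7.* Admitting $(1/B)$-minimizers adds $C/\sqrt B=O(I/\log B)$ to the upper bound. For the lower bound, let $J=2B^2$. We may assume $\tau\le1/(2\log J)$ and $d\ge C\log B$, since otherwise the first two terms already give the claim. Random sign vectors then provide unit vectors $v_0,\dots,v_J\in\mathbb R^d$ with pairwise inner products at most $1/2$.

Let $x=y=(k,a)$ and $w=\min\{1,I/(4\log(2J))\}$. With probability $w$, draw $(k,a)$ uniformly from $[J]\times\{\pm1\}$. Otherwise set $(k,a)=(0,1)$. Then $I(x;y)\le\log2+I/4\le I$.

The encoders $g=h=v_k$ lose $w/2$ on the task $z=a$. Their loss is at most $\mathbb E\log\#\{j:k_j=k_1\}+Be^{-1/(2\tau)}$. Every score has loss at least $\mathbb E\log\#\{j:y_j=y_1\}$. The two counts agree when $k_1=0$, so the gap is at most $B/J+Be^{-1/(2\tau)}\le1/B$. ∎

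*Proof of Proposition 5.8.* By Sauer's lemma, affine thresholds of $g$ realize at most $(N+1)^{d+1}$ labelings of $[N]$. Choose $\ell$ uniformly at random. By Hoeffding's lemma, the expected maximum of their accuracies is at most $\frac12+\sqrt{(d+1)\log(N+1)/(2N)}$. Some $\ell$ attains at most this value. ∎

## Appendix D. Proof of Results in Section 6

**Lemma D.1.** Let $\hat V_r(x)$ be the vote vector averaged over a reference set. For all encoders and labelers, $\mathbb E_{x,r}\|\hat V_r(x)-V(x)\|_2\le2/\sqrt T$.

*Proof.* Put $m=B-1$. The vote vector from one draw has norm at most $(1+W)/2$, where $W=\sum_jq_{1j}$. Choose two disjoint groups of $\lfloor(m-1)/2\rfloor$ auxiliary images. Let $W'$ and $W''$ be the values of $W$ when $x$ competes only with the first group or only with the second. Then $W^2\le W'W''$.

Given $x$ and the prompts, $W'$ and $W''$ are independent. Each has mean $\sum_j\phi(x,y_j)$ for some function $\phi$ with values in $[0,1]$. By exchangeability, $\mathbb E_x\phi(x,y)=1/\lfloor(m+1)/2\rfloor\le2/m$.

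Let $M(x)=m\,\mathbb E_y\phi(x,y)$, so that $\mathbb EM\le2$. Since the prompts are independent, $\mathbb E[W^2\mid x]\le M^2+M\le(M+\frac12)^2$. Averaging $T$ independent draws gives $\mathbb E_r\|\hat V_r(x)-V(x)\|_2\le(M(x)+\frac32)/(2\sqrt T)$. Now average over $x$. ∎

*Proof of Theorem 6.2.* Put $\epsilon=\lambda t=\sqrt{t\log B/n}\le1$. Comparison with the constant pair gives $|\hat F|\le s:=t+\log B/\lambda=t+n\epsilon$.

By optimality, no edit covered by Assumption 6.1 lowers $\hat L$ by more than $\epsilon$. Take the largest step $\theta=2^{-j}$ with $\theta^2\le\tau\sqrt\epsilon/16$. This step is at least $\tau/(16n)$. Apply Lemma A.1 to the empirical distribution of batches, and write $\hat R$ for the corresponding functional. For every $(c,\ell)$ in Assumption 6.1,
$$|\hat R(\mathbf 1\{c=\ell\})|\le\hat R(f)+C\big(1/(\tau d)+\sqrt\epsilon\big).$$

There are at most $e^s$ models of size at most $s$. Each has at most $1+2e^{2t}$ relevant test functions $u$, namely its own score and these indicators. Since $|R_S(u)|\le2$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, all these models and tests satisfy
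$$|\hat R(u)-R(u)|\le C\sqrt{\frac{s+t+\log(1/\delta)}n}\le C\Big(\sqrt\epsilon+\sqrt{\frac{\log(1/\delta)}n}\Big).$$
On this event, Lemmas A.2 and A.3 give $|P(c=\ell)-Q(c=\ell)|\le\Delta$ for all such $(c,\ell)$, where
$$\Delta=C\Big(\tau I+\frac1{\tau d}+\frac I{\log B}+\sqrt\epsilon+\sqrt{\frac{\log(1/\delta)}n}\Big).$$
Because $\hat c_{\ell,r}$ maximizes $\hat V_r$, for every $c\in\mathcal C$ and every $r$ we have
$$\mathrm{err}(\hat c_{\ell,r})-\mathrm{err}(c)\le2\Delta+\mathbb E_x\big[V_{c(x)}(x)-V_{\hat c_{\ell,r}(x)}(x)\big]\le2\Delta+2\,\mathbb E_x\|\hat V_r(x)-V(x)\|_2.$$
Average over $r$ and apply Lemma D.1. ∎

*Proof of Theorem 6.3.* Redefine $Q$ as the measure with density $e^{f/\tau}$ relative to the product of the marginals. Let $M$ be its total mass, and put $R(u)=\mathbb E_Pu-\int u\,dQ$. Then
$$L^{\exp}(f+\tau\psi)-L^{\exp}(f)=-R(\psi)+\int(e^\psi-1-\psi)\,dQ.$$
Use this identity in place of (2) in the proof of Lemma A.1. For $\tau d\ge1$ and an absolute constant $C_1\ge1$, it gives
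$$|R(\mathbf 1\{c=\ell\})|\le R(f)+C_1(1+M)/(\tau d).$$
Convexity and the Donsker–Varadhan inequality give
$$R(f)\le\tau\big(1+\mathbb E_P[f/\tau]-M\big)\le\tau\big(\mathbb E_P[f/\tau]-\log M\big)\le\tau I.$$

We may assume $\tau I\le1$ and $\tau d\ge2C_1$, since otherwise the theorem is trivial. Taking $c$ and $\ell$ to be the same constant gives $M-1\le1+(1+M)/2$, so $M\le5$. Hence $|P(c=\ell)-Q(c=\ell)|\le\tau I+6C_1/(\tau d)$ for all $(c,\ell)$. The stated classifier maximizes agreement with the label under $Q$, so the argument leading to (3) completes the proof. ∎
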